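# Identifying a Sparse Volatility Spillover Network from One Return Series in Generic Gaussian BEKK Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Spillover networks are usually estimated from a few assets, although the market that generates the data is much larger. We show that the omitted assets, and the links among them, can be identified from the returns of a single asset or portfolio. The market follows a strictly stationary Gaussian BEKK(1,1) model, with no moment assumption. Its network is strongly connected and satisfies an explicit condition on paths of length two. For almost all coefficient values, every other Gaussian BEKK(1,1) model that produces the same law for the observed series has more assets, or as many assets and more links. The only indeterminacies are the order and units of the assets and the overall signs of the two coefficient matrices. Random networks on $n$ assets satisfy the condition with high probability when the mean degree lies between $(1+\epsilon)\log n$ and $n^{1/10}$. Below $(1-\epsilon)\log n$, identification from one asset fails. For fixed dimension, finite variances and a compact parameter set, a penalized estimator generically recovers the network from one series. It is root-$T$ consistent if the parameter also lies in a certain open dense set.

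**Keywords:** BEKK; identification; multivariate GARCH; omitted assets; sparsity; spillover

## 1. Introduction

A central purpose of multivariate GARCH (MGARCH) models is to describe how volatility travels through a market. In the BEKK representation, the channels of transmission are the nonzero off-diagonal entries of two coefficient matrices. Yao et al. (2024) proposed finding them by $L_1$-penalized quasi-likelihood. Their motivation is a market with thousands of assets. Their procedure is practical for about 100 assets, and their application uses 18. Any study of this kind leaves out most of the market, and so raises a prior question: what do the observed returns determine about the network of the whole market?

In this paper, we show that one series can determine all of it. Consider a stationary Gaussian BEKK(1,1) market with $n$ assets and a strongly connected network. We observe one asset, or one portfolio with fixed and unknown weights. For almost all coefficient values, Theorem 1 gives three conclusions.

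1. No Gaussian BEKK(1,1) model with fewer than $n$ assets reproduces the law of the series.
2. Any such model with $n$ assets that reproduces the law is the true model in other linear coordinates.
3. Under an explicit condition on the graph, the true coordinates are the only sparsest ones, up to the order and units of the assets.

The third conclusion is the main one. A change of coordinates replaces assets by portfolios and destroys the network, so the second conclusion alone does not say which assets are linked. The third recovers every link, with its direction and the matrix it belongs to, even between two assets that are never observed. The result is global, and the competing model need not be generic or close to the truth.

This has no counterpart for spillovers in the mean. One component of an $n$-dimensional Gaussian VAR(1) is an ARMA$(n,n-1)$ process. Its law carries at most $2n$ parameters, however many links there are.

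The proof draws on several existing ideas. Recovering matrices from the values of their products is the subject of realization theory (Fliess 1974; Schützenberger 1961). Here those values are not observed, and high moments of returns may be infinite. We extract their squares from a new limit formula, whose proof uses a stability argument of the kind found in nonlinear filtering (Whiteley 2013). Global uniqueness of the sparse coordinates comes from a tangent-space calculation, a strategy used for tensor decompositions by Chiantini and Ottaviani (2012).

Section 2 reviews related work. Section 3 introduces the model and the conditions. Section 4 states the results on identification and estimation, and Section 5 discusses their limits. All proofs are in Appendix A.

## 2. Literature Review

Engle and Kroner (1995) introduced the BEKK representation and studied its identification when all assets are observed. Sparse versions were estimated by Dhaene et al. (2022) and Yao et al. (2024). For models with ARCH terms only, Poignard and Fermanian (2021) developed penalized estimators, and Chen et al. (2025) obtained nearly minimax rates under heavy tails. These studies assume that the modeled vector is fully observed.

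Work on partial observation has mainly derived the dynamics of the observed series from those of the system. Nijman and Sentana (1996) showed that components and linear combinations of MGARCH processes have weak GARCH representations. Hecq et al. (2016) studied the univariate representations of BEKK models and showed that quite different systems can give similarly parsimonious ones. Such representations concern linear projections of squared returns. We use the full law and solve the inverse problem.

The closest identification results that we know concern linear systems. Geiger et al. (2015) identify the observed block of a VAR transition matrix under independent non-Gaussian noise, with at most as many hidden components as observed ones. Glover and Willems (1974) give rank conditions for identifying structured state-space models. Our result allows any number of hidden components, recovers the links among them, and compares all zero patterns at once. To our knowledge, no earlier result identifies an MGARCH network from a scalar series.

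## 3. The BEKK Representation Observed through One Portfolio

We write $|x|$ for the Euclidean norm, $\|A\|$ for the spectral norm, $\rho(A)$ for the spectral radius, and $\preceq$ for the semidefinite order. The standard basis is $e_1,\dots,e_n$, and $[A,B]=AB-BA$. A *monomial matrix* is a permutation matrix times an invertible diagonal matrix. A *word* $w$ is a finite product of factors $A$ and $B$. Its length is $|w|$, and the empty word is $I$.

### 3.1. The Model

A model of dimension $n$ is a quadruple $\theta=(A,B,\Omega,p)$, where $A$ and $B$ are real $n\times n$ matrices, $\Omega\succ0$, and $p\in\mathbb R^n\setminus\{0\}$. A *stationary solution* is a strictly stationary sequence $(r_t,\Sigma_t)$ with

$$r_t\mid\mathcal F_{t-1}\sim N(0,\Sigma_t),\qquad \Sigma_{t+1}=\Omega+Ar_tr_t'A'+B\Sigma_tB',\tag{1}$$

where $\mathcal F_{t-1}=\sigma(r_u,\Sigma_{u+1}:u<t)$. Only $y_t=p'r_t$ is observed. A single asset corresponds to $p=e_i$.

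Iterating (1) shows that a stationary solution satisfies

$$\Sigma_t\succeq W:=\sum_{k\ge0}B^k\Omega B'^k.$$

In particular, $\rho(B)<1$. We put

$$v=AWp,\qquad \Phi(X)=AXA'+BXB',$$

with $\Phi$ acting on symmetric matrices. The model is *observable* if the vectors $w'p$ span $\mathbb R^n$. Words of length at most $n-1$ then suffice.

For any invertible $S$, the same series $y$ is produced by

$$\tilde A=\pm SAS^{-1},\qquad \tilde B=\pm SBS^{-1},\qquad \tilde\Omega=S\Omega S',\qquad \tilde p=(S')^{-1}p,\tag{2}$$

where the two signs are independent. If $S$ is monomial, it only reorders the assets and multiplies each by a nonzero constant.

### 3.2. Spillover Networks

A *pattern* is a pair $E=(E_A,E_B)$ of sets of off-diagonal positions. Let $\Lambda_E$ be the space of pairs $(A,B)$ whose off-diagonal entries vanish outside $E_A$ and $E_B$, respectively. Diagonal entries are free.

The network $\mathcal G$ has an edge $j\to i$ if $(i,j)\in E_A\cup E_B$. The edge is *double* if $(i,j)$ lies in both sets, and *single* otherwise. The number of *links* of a model, $\nu(\theta)$, is the number of nonzero off-diagonal entries of $A$ and $B$ together.

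A path $k\to j\to i$ is *clean* if $k\ne i$ and it is the only directed path of length at most two from $k$ to $i$. A *hub* at $j$ consists of five edges entering $j$ and three edges leaving $j$, such that the fifteen paths they form are clean.

**Condition 1 (Network condition).** *The network is strongly connected, and:*

*(i) any two edges are joined by a sequence of edges in which consecutive members form a clean path, in one order or the other;*

*(ii) every double edge belongs to a hub at each of its two endpoints;*

*(iii) the directed distance from some vertex to another is at least three.*

Some restriction is necessary. For example, if both matrices are full and $A$ has distinct real eigenvalues, then diagonalizing $A$ removes links. The next result shows that Condition 1 holds for broad classes of sparse networks. A *short cycle* is a cycle of length two, three or four, with directions ignored.

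**Proposition 1.** *Condition 1 holds in each of the following cases.*

*(i) The network is strongly connected, $n\ge2$, and there are no short cycles and no double edges.*

*(ii) The network is strongly connected, all in-degrees and out-degrees are at least six, and each vertex lies on at most one short cycle. The edges may be assigned to $A$, to $B$ or to both in any way.*

*Moreover, fix $\epsilon>0$ and let each directed edge be present independently with probability $d/n$, where $(1+\epsilon)\log n\le d\le n^{1/10}$. Then (ii) holds with probability tending to one.*

### 3.3. Regular Parameters

Let $\mathcal P_k$ be the space of homogeneous polynomials of degree $k$ in a symmetric matrix $\Sigma$, and let $s(\Sigma)=p'\Sigma p$. For $r\sim N(0,\Sigma)$, put $\Sigma^+=Arr'A'+B\Sigma B'$. By Wick's formula,

$$K_kF(\Sigma)=E\,F(\Sigma^+),\qquad JF(\Sigma)=E[(p'r)^2F(\Sigma^+)]$$

define linear maps $K_k:\mathcal P_k\to\mathcal P_k$ and $J:\mathcal P_1\to\mathcal P_2$. Note that $K_1F=F\circ\Phi$.

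For symmetric $\Delta$, let $\partial_\Delta:\mathcal P_2\to\mathcal P_1$ be differentiation in the direction $\Delta$. If $K_1$ and $K_2$ have disjoint spectra, the Sylvester equation

$$K_1U_\Delta-U_\Delta K_2=K_1\partial_\Delta\tag{3}$$

has a unique solution $U_\Delta:\mathcal P_2\to\mathcal P_1$, and this solution is linear in $\Delta$.

**Condition 2 (Regularity condition).** *We have $\rho(B)<1$, and:*

*(i) $p'wv\ne0$ for every word $w$;*

*(ii) neither $\{wv\}$ nor $\{w'p\}$ lies in a finite union of proper subspaces of $\mathbb R^n$;*

*(iii) the functions $K_1^js$, $j\ge0$, span $\mathcal P_1$;*

*(iv) the set $\{1\}$ and the spectra of $K_1$ and $K_2$ are pairwise disjoint, and the bilinear form*

$$\mathfrak b(\Delta,F)=(U_\Delta JF)(vv')-(p'v)^2F\big(\Phi(I-\Phi)^{-1}\Delta\big)$$

*in symmetric $\Delta$ and $F\in\mathcal P_1$ is nondegenerate.*

Sparse matrices form a null set among all matrices. Regularity must therefore be established within each pattern.

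**Proposition 2.** *Let the network be strongly connected, and fix $\Omega\succ0$ and $p\neq0$. Then Condition 2 holds for Lebesgue-almost every $(A,B)\in\Lambda_E$ with $\rho(B)<1$.*

## 4. Identification and Estimation of the Network

### 4.1. Identification

The main theorem rests on three lemmas. The first uses the bounded, observable weight

$$g_L=\cos(Ly_L)\exp\Big(-\frac12\sum_{t=0}^{L-1}y_t^2\Big).$$

Under this weight, the rescaled hidden covariance matrix behaves in the limit like the deterministic matrix $vv'$.

**Lemma 1.** *Consider a stationary solution of an observable model. Let $F$ be a polynomial of degree at most $k$, and let $F_k$ be its homogeneous part of degree $k$. For large $L$, the variable $g_LF(\Sigma_{L+1})$ is integrable and $Eg_L>0$. Moreover,*

$$\lim_{L\to\infty}\frac{E[g_LF(\Sigma_{L+1})]}{(-L^2)^k\,Eg_L}=F_k(vv').\tag{4}$$

**Lemma 2.** *Let $\theta$ have dimension $n$ and satisfy Condition 2. Let $\tilde\theta$ be any model, of dimension $\tilde n$. Suppose that the two models have stationary solutions with the same law of $y$. Then $\tilde n\ge n$. If $\tilde n=n$, then (2) holds for some invertible $S$.*

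**Lemma 3.** *Let $E$ satisfy Condition 1. For all $(A,B)\in\Lambda_E$ outside a proper algebraic subset, the following holds. If $SAS^{-1}$ and $SBS^{-1}$ together have at most $|E_A|+|E_B|$ nonzero off-diagonal entries, then $S$ is monomial.*

**Theorem 1 (Identification from one series).** *Let $E$ be a pattern on $n$ assets with a strongly connected network. Fix $\Omega\succ0$ and $p\ne0$. For almost every $(A,B)\in\Lambda_E$, the following holds. Suppose that $\theta=(A,B,\Omega,p)$ and another model $\tilde\theta$, of dimension $\tilde n$, have stationary solutions with the same law of $(y_t)$. Then:*

*(i) (Number of assets) $\tilde n\ge n$;*

*(ii) (Dynamics) if $\tilde n=n$, then (2) holds for some invertible $S$;*

*(iii) (Network) if $E$ satisfies Condition 1, $\tilde n=n$ and $\nu(\tilde\theta)\le\nu(\theta)$, then $S$ is monomial. In particular, one relabeling of the assets carries the links of $A$ and $B$ onto those of $\tilde A$ and $\tilde B$, respectively.*

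Part (i) also bears on empirical practice. In a generic strongly connected market, no nonempty proper subset of the assets follows a Gaussian BEKK(1,1) model. Such a model fitted to a subset is therefore misspecified.

For random networks, the threshold for identification is sharp.

**Corollary 1.** *Let each directed edge be present independently with probability $d/n$, and assign the edges to $A$, $B$ or both in any way. Fix $\epsilon>0$. With probability tending to one:*

*(i) if $(1+\epsilon)\log n\le d\le n^{1/10}$, then, for each $\Omega\succ0$ and almost all coefficients, all three conclusions of Theorem 1 hold whichever asset is observed;*

*(ii) if $d\le(1-\epsilon)\log n$, then, in any stationary solution, the law of each asset is reproduced by a model with fewer assets.*

### 4.2. A Penalized Estimator

Lemma 1 involves a limit at infinity, but estimation does not need to take that limit. We use an empirical characteristic function, as in Knight and Yu (2002).

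In this subsection, $\rho(\Phi)<1$. The stationary law is then unique and geometrically $\beta$-mixing (Boussama et al. 2011, Theorem 2.4). We fix the units by requiring $\Omega_{ii}=1$ for all $i$. Let $\Theta_E$ be the set of such models with $(A,B)\in\Lambda_E$. It is an open subset of a Euclidean space. A *copy* of $\theta$ is a model (2) in which $S$ is a signed permutation matrix.

Enumerate the finite rational sequences as $\xi^{(j)}\in\mathbb Q^{m_j}$, $j\ge1$. Define

$$\varphi_j(\theta)=\omega_j\,E_\theta\cos\Big(\sum_{t=1}^{m_j}\xi^{(j)}_ty_t\Big),\qquad \omega_j=\frac{2^{-j}}{m_j+\sum_t|\xi_t^{(j)}|}.$$

The law of $y$ is symmetric, so $\varphi(\theta)\in\ell^2$ determines it.

Given $y_1,\dots,y_T$, form $\hat\varphi_j$ by replacing the expectation with the average over all windows of length $m_j$. Set $\hat\varphi_j=0$ if $m_j>T/2$. Let $\mathcal K$ be a compact set of normalized models with $\rho(\Phi)<1$, arbitrary patterns, and dimensions $n(\theta)\le\bar n$. Let $\hat\theta$ be a measurable minimizer over $\mathcal K$ of

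$$\|\hat\varphi-\varphi(\theta)\|_{\ell^2}+T^{-1/4}\operatorname{pen}(\theta),\qquad \operatorname{pen}(\theta)=2\bar n^2n(\theta)+\nu(\theta).\tag{5}$$

**Theorem 2 (Estimation from one series).** *Let $E$ satisfy Condition 1. For almost every $\theta^0\in\Theta_E$ and every fixed $\mathcal K$ containing $\theta^0$, the following hold as $T\to\infty$.*

*(i) (Selection) The distance from $\hat\theta$ to the nearest copy of $\theta^0$ tends to zero in probability. With probability tending to one, $\hat\theta$ has dimension $n$ and exactly the links of that copy.*

*(ii) (Rate) There is an open dense subset of $\Theta_E$ such that, if $\theta^0$ also belongs to it, this distance is $O_p(T^{-1/2})$.*

## 5. Discussion and Concluding Remarks

Sparsity was brought into BEKK models to make estimation manageable. Our results show that it also identifies what is not observed. In a generic Gaussian BEKK(1,1) market satisfying Condition 1, the most parsimonious model for one return series is the whole market. Strong connectivity is necessary for this to hold for every asset, because an asset with no path to the observed one can be deleted.

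The results have limits. Theorem 2 concerns fixed dimension. We give no bound on how the required sample size grows with $n$, and it may grow very quickly. Nor do we give an efficient algorithm for (5). The names of the unobserved assets cannot be recovered. Condition 1 is only a sufficient condition, and it excludes networks with too few clean paths. Finally, Lemma 1 relies on Gaussian innovations. Student innovations and BEKK models with several components would need new arguments.

## Appendix A. Proofs

### Appendix A.1. Proof of Proposition 1

If two edges $k\to j$ and $j\to i$ do not form a clean path, they are the two edges at $j$ of a short cycle. There is no such pair in case (i), and there is at most one at each vertex in case (ii). In both cases, clean paths join all edges at a given vertex. Connectivity then gives Condition 1(i).

In case (ii), any prescribed edge at $j$ extends to a hub at $j$. It suffices to omit the member of the unclean pair that lies on the opposite side of $j$. This gives Condition 1(ii), which is vacuous in case (i).

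In both cases, some edge $k\to j$ lies on no short cycle. The distance from $j$ to $k$ is then at least four, which gives Condition 1(iii).

A random digraph is strongly connected with probability tending to one when $d-\log n\to\infty$ (Frieze and Karoński 2016). The probability that some in-degree or out-degree is below six is $O(nd^5e^{-d})=o(1)$. Two short cycles through one vertex form a subgraph with at most seven vertices and more edges than vertices. The expected number of such subgraphs is $O(d^8/n)=o(1)$. □

### Appendix A.2. Proof of Proposition 2

The matrix $W$ is rational in $B$. We reduce each requirement to the nonvanishing of countably many rational functions on $\Lambda_E$. For each function, it is enough to find one point where it is nonzero. That point need not admit a stationary solution.

*Requirement (i).* At $A=B=I/2$, the number $p'wv$ is a positive multiple of $p'\Omega p$.

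*A test pair.* Call the vertices in the support of $p$ roots. For every other vertex $j$, choose an edge $j\to j^-$ on a shortest path to the roots. Number the vertices so that $j^-<j$. Put a one in position $(j^-,j)$ of exactly one of the matrices that the pattern allows. Set all other off-diagonal entries to zero, and let $A_{jj}=B_{jj}=a_j$ be the $j$th prime. Both matrices are upper triangular with distinct positive eigenvalues. Hence, for every $k\ge1$, $A$ is a polynomial in $A^k$ and $B$ is a polynomial in $B^k$.

*Requirement (ii).* We may assume that $A$ and $B$ are invertible. Suppose that $\{wv\}$ lies in a finite union of proper subspaces. By the descending chain condition for algebraic sets, there is a smallest such union $\mathcal U$. Minimality gives $A\mathcal U\subseteq\mathcal U$. The chain $A^j\mathcal U$ stabilizes, so $A\mathcal U=\mathcal U$. Likewise, $B\mathcal U=\mathcal U$. Thus $A$ and $B$ permute the maximal subspaces of $\mathcal U$, and for some $k\geq1$ the vector $v$ lies in a proper subspace invariant under $A^k$ and $B^k$.

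Call a vector *cyclic* for a pair of matrices if it lies in no proper common invariant subspace. This amounts to the nonvanishing of some minor. It suffices to show, for each $k$, that $v$ is generically cyclic for $(A^k,B^k)$ and that $p$ is generically cyclic for $(A'^k,B'^k)$.

Suppose that $p$ is not cyclic at the test pair. Then some nonzero subspace of $p^\perp$ is invariant under $A^k$ and $B^k$, and hence under $A$ and $B$. Take the least $j$ for which this subspace meets $\operatorname{span}(e_1,\dots,e_j)$ nontrivially. The intersection is a common eigenline with eigenvalue $a_j$. At least one of the matrices has $e_j$ as its eigenvector for this simple eigenvalue, so the line is spanned by $e_j$. If $j$ is a root, this contradicts $p_j\ne0$. Otherwise, $e_j$ is not an eigenvector of the other matrix, which is again a contradiction.

Now apply the construction to the reversed network and the vector $\Omega p$, and transpose. This gives $(A,B_0)\in\Lambda_E$ such that $\Omega p$ is cyclic for $(A^k,B_0^k)$. So is $A\Omega p$, because $A^{-1}$ is a polynomial in $A^k$. Take $B=\tau B_0$. As $\tau\to0$, we have $v\to A\Omega p$, so $v$ is cyclic for $(A^k,B^k)$ when $\tau\ne0$ is small.

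*Requirement (iii).* Use the test pair and the basis $M_{ij}=e_ie_j'+e_je_i'$, $i\le j$. The matrix $\Phi(M_{ij})$ equals $2a_ia_jM_{ij}$ plus a nonnegative combination of those of $M_{i^-j}$, $M_{ij^-}$ and $M_{i^-j^-}$ that are defined. The first two coefficients are positive. The eigenvalues $2a_ia_j$ are distinct, and they decrease along these moves.

By back-substitution, the eigenmatrix $R_{ij}$ is a combination, with positive coefficients, of the $M_{kl}$ with $k$ on the chosen path from $i$ and $l$ on the chosen path from $j$. Exactly one of these has two root indices. Hence $s(R_{ij})\ne0$ for all $i,j$. A Vandermonde argument gives (iii).

*Requirement (iv).* Take $A=I/2$ and $B=0$, so that $K_1=\frac14I$ and $p'v>0$. The function $K_2F$ depends only on the values $F(xx')$, and $K_2F(xx')=\frac3{16}F(xx')$. Hence $K_2^2=\frac3{16}K_2$, and the spectra are disjoint as required. For $F\in\mathcal P_1$,

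$$JF(\Sigma)=4K_2(sF)(\Sigma)=\tfrac14\{s(\Sigma)F(\Sigma)+2F(\Sigma pp'\Sigma)\}.$$

Thus $K_2JF=\frac3{16}JF$, and (3) gives $U_\Delta JF=4\partial_\Delta JF$. With the projection $\Pi=vp'/(p'v)$, we obtain

$$\mathfrak b(\Delta,F)=(p'v)^2F\big(\Pi\Delta\Pi'+2\Pi\Delta+2\Delta\Pi'+\tfrac23\Delta\big).$$

The linear map of $\Delta$ in parentheses has its eigenvalues in $\{2/3,\,8/3,\,17/3\}$. Hence $\mathfrak b$ is nondegenerate. □

### Appendix A.3. Proof of Lemma 1

Change coordinates so that $W=I$. Then $\Sigma_t\succeq I$, and $BB'=I-\Omega$ gives $\|B\|<1$. Constants may depend on the model.

**Step 1: Uniform bounds for Gaussian weights.** For $G\succeq pp'$ and $\Sigma\succeq I$, put

$$u_G(r)=\det(I+G)^{1/2}e^{-r'Gr/2},\qquad \kappa=\Big\{\frac{\det(I+G)}{\det(I+\Sigma G)}\Big\}^{1/2},\qquad \Sigma^G=(\Sigma^{-1}+G)^{-1}.$$

The $N(0,\Sigma)$ density multiplied by $u_G$ is $\kappa$ times the $N(0,\Sigma^G)$ density. We have

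$$\|\Sigma\|^{-n/2}\le\kappa\le1,\qquad \Sigma^G\preceq\Sigma,\qquad p'\Sigma^Gp\le1,\qquad \Sigma\preceq2^n\kappa^{-2}(\Sigma^G+I).\tag{A1}$$

The first three bounds follow from $I\preceq\Sigma\preceq\|\Sigma\|I$ and $G\succeq pp'$. For the last, the matrix $\Sigma^{-1/2}(\Sigma^G+I)\Sigma^{-1/2}$ has eigenvalues at most two, and its determinant is

$$\frac{\det(I+\Sigma^{-1}+G)}{\det(I+\Sigma G)}\ge\kappa^2.$$

For deterministic $G_1,G_2,\ldots\succeq pp'$, define

$$Q_mF(\Sigma)=E\Big[\prod_{t=1}^mu_{G_t}(r_t)\,F(\Sigma_{m+1})\Bigm|\Sigma_1=\Sigma\Big]=\hat E\big[\kappa_1\cdots\kappa_mF(\Sigma_{m+1})\big].$$

Under $\hat E$, the recursion (1) is run with $r_t=(\Sigma_t^{G_t})^{1/2}z_t$, where the $z_t$ are independent standard normal vectors. We claim that, uniformly in the $G_t$,

$$Q_n1(\Sigma)\le C\|\Sigma\|^{-1/(2n)},\tag{A2}$$

$$Q_{4n^2k}(\|\cdot\|^k)(\Sigma)\le C_k\qquad(k=1,2,\dots),\tag{A3}$$

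$$Q_m1(\Sigma)\ge c_Rc^m\qquad(\|\Sigma\|\le R,\ m\ge0),\tag{A4}$$

where $c_R>0$, and $c\in(0,1)$ does not depend on $R$.

To prove (A2), put

$$\mathcal W_t=\{w'p:|w|\le n-t\},\qquad M_t=1+\max_{x\in\mathcal W_t}x'\Sigma_tx,\qquad \delta=\|\Sigma\|^{-1/(2n)}.$$

Outside an event of probability at most $C\delta$ under $\hat E$,

$$(x'Ar_t)^2\ge\delta^2x'A\Sigma_t^{G_t}A'x\qquad\text{for all }t<n\text{ and }x\in\mathcal W_{t+1}.$$

Every element of $\mathcal W_t$ is $p$, $A'x$ or $B'x$ with $x\in\mathcal W_{t+1}$, and

$$x'\Sigma_{t+1}x\ge(x'Ar_t)^2+x'B\Sigma_tB'x.$$

Outside the exceptional event, (A1) therefore gives $M_n\le C\kappa_n^{-2}$ and $M_t\le C\kappa_t^{-2}\delta^{-2}M_{t+1}$. Observability gives $\|\Sigma\|\le CM_1$. Hence

$$\kappa_1\cdots\kappa_n\le C\delta^{-(n-1)}\|\Sigma\|^{-1/2}=C\delta.$$

On the exceptional event the product is at most one, so (A2) follows.

Next, $\|\Sigma_{t+1}\|\le C\|\Sigma_t\|(1+|z_t|^2)$. By (A2) and the Cauchy–Schwarz inequality,

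$$Q_n(\|\cdot\|^a)(\Sigma)\le C_a\|\Sigma\|^{a-1/(4n)}\qquad(a\ge0).$$

Applying this $4nk$ times proves (A3).

For (A4), choose $\eta>0$ with $b:=\|B\|^2+\eta\|A\|^2<1$. If $|z_t|^2\le\eta$, then $\|\Sigma_{t+1}-I\|\le b\|\Sigma_t-I\|+1$. This happens for all $t\le m$ with probability $c_0^m$, where $c_0>0$. On that event, $\|\Sigma_t\|\le C(1+b^{t-1}R)$. Now use the lower bound on $\kappa$ in (A1) and the convergence of $\prod_t(1+b^{t-1}R)$.

Taking $G_t=pp'$ in (A3) shows that $g_L$ times any fixed polynomial in $\Sigma_L,r_L,r_{L+1},\dots$ is integrable for large $L$.

**Step 2: A tilted stationary law.** Put $X_t=\Sigma_t-I$, and let $P_L$ be the probability measure with density proportional to

$$\psi_L=\exp\Big(-\frac12\sum_{t=0}^{L-1}y_t^2-\frac{L^2}2p'X_Lp\Big).$$

We show that

$$\limsup_{L\to\infty}E_{P_L}\|\Sigma_L\|^k<\infty\ \text{ for every }k,\qquad \Sigma_Lp\to p\ \text{ in }P_L\text{-probability}.\tag{A5}$$

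With $q_t=(B^{L-1-t}A)'p$, the recursion gives

$$p'X_Lp=p'B^LX_0B'^Lp+\sum_{t=0}^{L-1}(q_t'r_t)^2.$$

Set $G_t=pp'+L^2q_tq_t'$. For $0\le m\le L$, define

$$\zeta_m=e^{-L^2p'B^LX_0B'^Lp/2}\prod_{t=0}^{m-1}u_{G_t}(r_t),\qquad Z_m=E\zeta_m,\qquad Z_m^R=E[\zeta_m;\|\Sigma_m\|\le R].$$

Then $Z_m\le1$. Also $\psi_L=\zeta_L/D_L$, where $D_L$ is deterministic and $D_L\le(CL)^{nL}$.

Choose $R$ so large that $P(\|\Sigma_0\|\le R)\ge1/2$ and the right side of (A2) is at most $c^n/2$ when $\|\Sigma\|>R$. Since $L\|B\|^L\to0$, we have $Z_0^R\ge1/4$ for large $L$. By (A4) and (A2),

$$Z_L\ge c_Rc^{L-m}Z_m^R,\qquad Z_L\ge\tfrac14c_Rc^L,\qquad Z_m\le Z_{m-n}^R+\tfrac12c^nZ_{m-n}\quad(m\ge n).$$

Let $a_m=c^{L-m}Z_m/Z_L$. These inequalities give $a_m\le4c^{-n}/c_R$ for $m<n$, and

$$a_m\le c^{-n}/c_R+a_{m-n}/2\qquad(m\ge n).$$

Hence $a_m$ is bounded uniformly in $m$ and in large $L$. By (A3),

$$E[\zeta_L\|\Sigma_L\|^k]\le C_kZ_{L-4n^2k}\le C_k'Z_L,$$

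which is the first part of (A5).

For the second part, note that $E\psi_L=Z_L/D_L\ge e^{-CL\log L}$. For each $\delta>0$,

$$P_L(p'X_Lp>\delta)\le e^{CL\log L-L^2\delta/2}\to0.$$

The claim follows from $|X_Lp|^2\le\|X_L\|\,p'X_Lp$ and the first part.

**Step 3: The limit.** For $r\sim N(0,\Sigma)$ and any polynomial $f$,

$$E[e^{iLp'r}f(r)]=e^{-L^2p'\Sigma p/2}\,Ef(r+iL\Sigma p).$$

Apply this conditionally to $r_L$ and take real parts. For $f=1$, we get $Eg_L=e^{-L^2|p|^2/2}E\psi_L>0$. For $f(r)=F(\Omega+Arr'A'+B\Sigma_LB')$, we get

$$\frac{E[g_LF(\Sigma_{L+1})]}{Eg_L}=(-L^2)^kE_{P_L}F_k(A\Sigma_Lpp'\Sigma_LA')+O\big(L^{2k-1}E_{P_L}\|\Sigma_L\|^{2k}\big).$$

By (A5) and uniform integrability, the expectation in the leading term tends to $F_k(App'A')=F_k(vv')$. □

### Appendix A.4. Proof of Lemma 2

The model $\theta$ is observable by Condition 2(ii). We may assume that $\tilde\theta$ is observable too. If it is not, let the rows of $M$ be a basis for the span of the row vectors $\tilde p'\tilde w$. Then $M\tilde A=A_0M$, $M\tilde B=B_0M$ and $\tilde p=M'p_0$ for some $A_0,B_0,p_0$. The process $M\tilde r_t$ follows the observable model $(A_0,B_0,M\tilde\Omega M',p_0)$, which has smaller dimension and the same $y$. The dimension bound for that model then gives $\tilde n>n$.

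For a polynomial $h$ in $y_1^2,y_2^2,\dots$, let $F_h(\Sigma)=E[h\mid\Sigma_1=\Sigma]$. Define $\tilde F_h$ in the same way for $\tilde\theta$. We call $(F_h,\tilde F_h)$ a *matched pair*. Equality of the laws of $y$ gives

$$E[g_LF_h(\Sigma_{L+1})]=E[g_Lh(y_{L+1},y_{L+2},\dots)]=\tilde E[g_L\tilde F_h(\tilde\Sigma_{L+1})]\tag{A6}$$

for large $L$, and also $Eg_L=\tilde Eg_L$.

**Step 1: The values of words.** Let $h$ be a monomial of degree $k$ in the $y_t^2$. By Wick's formula, $F_h$ is a polynomial that is jointly homogeneous of degree $k$ in $(\Sigma,\Omega)$. Its part $H_h$ of degree $k$ in $\Sigma$ is therefore the expectation of $h$ in the recursion with $\Omega=0$.

Write $x\sim\tilde x$ if $H_h(xx')=\tilde H_h(\tilde x\tilde x')$ for all monomials $h$. Lemma 1 and (A6) give $v\sim\tilde v$.

Suppose that $x\sim\tilde x$. Taking $h=y_1^2$ gives $(p'x)^2=(\tilde p'\tilde x)^2$. If $\Omega=0$ and $\Sigma_1=xx'$, then $r_1=zx$ with $z\sim N(0,1)$. The expectation of $y_1^{2j}h(y_2,y_3,\dots)$ is then

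$$(p'x)^{2j}E\big[z^{2j}H_h(z^2Axx'A'+Bxx'B')\big].$$

Suppose also that $p'x\ne0$. The difference between $H_h(z^2Axx'A'+Bxx'B')$ and its counterpart for $\tilde\theta$ is a polynomial in $z^2$ that is orthogonal to every power of $z^2$. It must vanish. Its coefficient of $z^{2k}$ gives $Ax\sim\tilde A\tilde x$, and its constant term gives $Bx\sim\tilde B\tilde x$. By Condition 2(i) and induction,

$$(p'wv)^2=(\tilde p'\tilde w\tilde v)^2\qquad\text{for every word }w.\tag{A7}$$

**Step 2: The matrices $A$ and $B$.** Consider the Zariski closure of $\{(w'p,\tilde w'\tilde p)\}$ in $\mathbb R^{n+\tilde n}$. By Condition 2(ii), it has an irreducible component $Y$ whose first coordinates span $\mathbb R^n$. Choose $n$ points of $Y$ whose first coordinates are the columns of an invertible matrix $V$. Let $\tilde V$ hold their second coordinates.

Fix a word $w$, and put $(x,\tilde x)=(wv,\tilde w\tilde v)$. By (A7), every $(u,\tilde u)\in Y$ satisfies $u'x=\pm\tilde u'\tilde x$. Since $Y$ is irreducible, one sign works throughout $Y$. Hence

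$$V'x=\pm\tilde V'\tilde x.$$

The vectors $x$ span $\mathbb R^n$, so $\tilde V$ has rank $n$. This proves $\tilde n\ge n$.

Now let $\tilde n=n$ and $S=(\tilde V')^{-1}V'$. Then $\tilde w\tilde v=\pm Swv$ for every word. Applying this to $w$ and $Aw$ gives

$$\{wv\}\subseteq\ker(\tilde AS-SA)\cup\ker(\tilde AS+SA).$$

By Condition 2(ii), one of the kernels is $\mathbb R^n$. Thus $\tilde A=\pm SAS^{-1}$. The same argument gives $\tilde B=\pm SBS^{-1}$ and, from (A7), $S'\tilde p=\pm p$. After a transformation of the form (2), we may assume that

$$\tilde A=A,\qquad\tilde B=B,\qquad\tilde p=p,\qquad\tilde v=\pm v.$$

**Step 3: The intercept.** Define

$$KF(\Sigma)=E[F(\Sigma_2)\mid\Sigma_1=\Sigma],\qquad K^yF(\Sigma)=E[y_1^2F(\Sigma_2)\mid\Sigma_1=\Sigma].$$

Matched pairs form a vector space that contains $(s,s)$ and is preserved by $(K,\tilde K)$ and $(K^y,\tilde K^y)$. We have $K1=1$ and

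$$KF=K_1F+F(\Omega)\quad(F\in\mathcal P_1),\qquad KF=K_2F+K_1\partial_\Omega F+F(\Omega)\quad(F\in\mathcal P_2).$$

On polynomials of degree at most two, let $\pi$ be the spectral projection of $K$ associated with the spectrum of $K_1$. Define $\tilde\pi$ likewise. The operators $K$ and $\tilde K$ are block triangular with the same diagonal blocks, whose spectra are disjoint. Hence $\pi$ and $\tilde\pi$ are the same polynomial in $K$ and $\tilde K$, and they preserve matched pairs.

Put $\bar\Sigma=(I-\Phi)^{-1}\Omega$. This is an algebraic definition and needs no moments. The range of $\pi$ consists of the affine functions $F-F(\bar\Sigma)$ with $F\in\mathcal P_1$. Also $\pi1=0$, so $\pi F=F-F(\bar\Sigma)$ for $F\in\mathcal P_1$. For $F\in\mathcal P_2$, let $UF$ be the linear part of $\pi F$. Taking linear parts in $\pi KF=K\pi F$ shows that $U$ solves (3) with $\Delta=\Omega$. Thus $U=U_\Omega$.

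Apply $\pi K^j$ to $s$ and use Condition 2(iii). For each $F\in\mathcal P_1$, we find that $F-F(\bar\Sigma)$ is matched with the corresponding function for $\tilde\Omega$. Next,

$$K^y(F-F(\bar\Sigma))=JF-F(\Phi\bar\Sigma)s.$$

Applying $\pi$ gives a matched pair of affine functions. The first has linear part

$$U_\Omega JF-F\big(\Phi(I-\Phi)^{-1}\Omega\big)s,$$

and the second has the same expression with $\tilde\Omega$ in place of $\Omega$.

By (A6) and Lemma 1 with $k=1$, these linear parts agree at $vv'=\tilde v\tilde v'$. Therefore $\mathfrak b(\Omega-\tilde\Omega,F)=0$ for all $F\in\mathcal P_1$. Condition 2(iv) gives $\tilde\Omega=\Omega$. □

### Appendix A.5. Proof of Lemma 3

We work over $\mathbb C$. Here "generic" means outside a proper algebraic subset. Such a subset meets the real points in a proper real algebraic subset. We repeatedly use the following fact: for a linear system whose coefficients depend polynomially on parameters, the generic kernel dimension is at most the kernel dimension at any particular point.

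For $x=(A,B)\in\Lambda_E$, put

$$[Z,x]=([Z,A],[Z,B]),\qquad \mathcal T_x=\Lambda_E+\{[Z,x]:Z\in\mathbb C^{n\times n}\}.$$

Let $\mathcal D$ be the space of matrices supported on the diagonal and the double edges. Steps 1–3 show that $\mathcal T_x$ determines the coordinate axes. Step 4 shows that any equally sparse representation lies in $\mathcal T_x$.

Write $\lambda_i=(A_{ii},B_{ii})$ and $\delta_{ik}=\lambda_k-\lambda_i$. For $i\ne j$, write $(A_{ij},B_{ij})=\varepsilon N_{ij}$, and set $N_{ii}=0$. The $(i,k)$ entry of $[Z,x]$ is the vector

$$Z_{ik}\delta_{ik}+\varepsilon\sum_j(Z_{ij}N_{jk}-N_{ij}Z_{jk})\in\mathbb C^2.\tag{A8}$$

For each edge $e$, define the linear form $\ell_e(\delta)=\det(\delta,N_e)$ on $\mathbb C^2$.

**Step 1: The equations of a hub.** Attach a linear form $z_e$ to each edge of a hub at $j$. On single edges, require $z_e$ to be a multiple of $\ell_e$. Suppose that

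$$z_{ij}(\delta_{ik})\,\ell_{jk}(\delta_{ik})=\ell_{ij}(\delta_{ik})\,z_{jk}(\delta_{ik})\tag{A9}$$

on all fifteen paths. We claim that, for generic $(\lambda,N)$, there is a scalar $t$ with $z_e=t\ell_e$ throughout the hub.

These choices always solve (A9), so it suffices to find one point at which the kernel has dimension one. Write $\delta=(\delta_1,\delta_2)$. Specialize $\ell_e(\delta)$ to $\delta_2$ on double leaving edges and to $\delta_1$ on double entering edges. With $\lambda_i=(a_i,b_i)$ and $u_{ik}=(a_k-a_i)/(b_k-b_i)$, equation (A9) becomes

$$\alpha_i+\beta_iu_{ik}=\alpha_k+\beta_k/u_{ik}.$$

Here the $\alpha$'s and $\beta$'s are the unknowns, and $\beta=0$ on single edges. For each $k$, this implies

$$\det\big(1,\ 1/u_{ik},\ \alpha_i+\beta_iu_{ik}\big)_{i=1,2,3}=0.$$

This is a linear equation in the six unknowns $(\alpha_i,\beta_i)$, with coefficients that are rational in $\lambda_k$.

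Suppose that it holds identically in $\lambda_k$. The residue at $b_k=b_i$ forces $\beta_i=0$. The residues at $a_k=a_i$ then force $\alpha_1=\alpha_2=\alpha_3$. So, as $\lambda_k$ varies, the coefficient vectors span a space of dimension five. Five generic values of $\lambda_k$ therefore force $\beta_i=0$ and $\alpha_i=t$ for all $i$. The original equations then give $\beta_k=0$ and $\alpha_k=t$. This proves the claim.

**Step 2: A linear system.** Consider the equations

$$(X,0)-[Z,x]\in\Lambda_E,\qquad(0,X)-[Y,x]\in\Lambda_E\tag{A10}$$

in matrices $X,Z,Y$. They hold whenever $X\in\mathcal D$ and $Z,Y$ are diagonal. They also hold for $(X,Z,Y)=([B,A],B,-A)$. We claim that, for generic $x$, these solutions span all solutions.

After subtracting solutions of the first kind, we may assume that $X$ vanishes on the diagonal and the double edges, and that $Z$ and $Y$ have zero diagonals. We must show that the remaining kernel has dimension at most one.

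At each off-diagonal position that is not an edge, substitute

$$(X_{ik},Z_{ik},Y_{ik})=\varepsilon(\hat X_{ik},\hat Z_{ik},\hat Y_{ik}),$$

and divide the equations at that position by $\varepsilon$. The new system is polynomial in $(\varepsilon,\lambda,N)$, and it is equivalent to the old one for $\varepsilon\ne0$. It therefore suffices to solve it at $\varepsilon=0$, with $(\lambda,N)$ generic.

For each edge, put $z_e(\delta)=Z_e\delta_1+Y_e\delta_2$. On a single edge of $A$, the equations give $Z_e=0$ and $X_e=Y_e(\delta_e)_2$. On a single edge of $B$, they give $Y_e=0$ and $X_e=Z_e(\delta_e)_1$. In either case, $z_e$ is a multiple of $\ell_e$, and it determines $X_e$.

At a non-edge $(i,k)$, formula (A8) gives

$$(\hat X_{ik},0)=\hat Z_{ik}\delta_{ik}+\sum_{k\to j\to i}(Z_{ij}N_{jk}-N_{ij}Z_{jk}),$$

$$(0,\hat X_{ik})=\hat Y_{ik}\delta_{ik}+\sum_{k\to j\to i}(Y_{ij}N_{jk}-N_{ij}Y_{jk}).$$

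Both coordinates of $\delta_{ik}$ are nonzero, so the forms $z_e$ determine all the hatted unknowns.

Multiply the two equations by the first and second coordinates of $\delta_{ik}$, respectively. Add them, and apply $\det(\delta_{ik},\cdot)$. On a clean path, the result is (A9). By Step 1 and Condition 1(ii), $z_e=t_e\ell_e$ on double edges as well as on single ones. Equation (A9) now gives $t_{ij}=t_{jk}$ on every clean path. By Condition 1(i), all the $t_e$ are equal. The claim follows.

**Step 3: Recovering the axes.** We show that, for generic $x$,

$$\dim\mathcal T_x=\dim\Lambda_E+n^2-n,\tag{A11}$$

and that

$$\text{if }\operatorname{rank}X=1\text{ and }(X,0),\,(0,X),\,(XA,XB)\in\mathcal T_x,\text{ then }X\text{ is diagonal.}\tag{A12}$$

First, every row of $[A,B]$ generically has a nonzero entry outside the support of $\mathcal D$. To see this for row $i$, take an edge $j\to i$. If it is single, then

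$$[A,B]_{ij}=-\varepsilon\ell_{ij}(\delta_{ij})+O(\varepsilon^2).$$

If it is double, it extends to a clean path $k\to j\to i$, and

$$[A,B]_{ik}=\varepsilon^2\det(N_{ij},N_{jk}).$$

Neither expression vanishes identically. The same argument applies to every column.

If $[Z,x]\in\Lambda_E$, then $(0,Z,0)$ solves (A10). Since $[A,B]\notin\mathcal D$, Step 2 shows that $Z$ is diagonal. This proves (A11).

Now let $X$ satisfy the hypotheses of (A12). By Step 2, $X\in c[A,B]+\mathcal D$ for some scalar $c$. By Condition 1(iii), $X$ has a zero entry. Since $X$ has rank one, it has a zero row or a zero column. Hence $c=0$ and $X\in\mathcal D$.

It remains to solve

$$(XA,XB)-[Z,x]\in\Lambda_E,\qquad X\in\mathcal D.$$

Diagonal $X$ and $Z$ are solutions, so assume that both have zero diagonal. Rescale the non-edge unknowns and equations as in Step 2, and set $\varepsilon=0$. On single edges, we have $X_e=Z_e=0$. On clean paths,

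$$(Z-X)_{ij}\,\ell_{jk}(\delta_{ik})=\ell_{ij}(\delta_{ik})\,Z_{jk}.$$

Let $f$ be any linear form on $\mathbb C^2$. In a hub, the forms $(Z-X)_ef$ on leaving edges and $Z_ef$ on entering edges satisfy (A9). By Step 1, each is a multiple of $\ell_e$. Since $f$ is arbitrary, $(Z-X)_e=0$ on leaving edges and $Z_e=0$ on entering edges.

Every double edge leaves one hub and enters another, so $X_e=Z_e=0$ on double edges too. The non-edge equations then give $\hat Z=0$. The kernel is trivial at $\varepsilon=0$, and hence generically. This proves (A12).

**Step 4: Global uniqueness.** For any pattern $E'$, let $\mathcal V_{E'}$ be the Zariski closure of

$$\{SxS^{-1}:S\in GL_n(\mathbb C),\ x\in\Lambda_{E'}\}.$$

It is irreducible and invariant under conjugation. Diagonal conjugation preserves $\Lambda_{E'}$, so

$$\dim\mathcal V_{E'}\le\dim\Lambda_{E'}+n^2-n.$$

For $E'=E$, the differential of $(S,x)\mapsto SxS^{-1}$ at $(I,x)$ has image $\mathcal T_x$. By (A11), equality holds for $\mathcal V_E$.

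The singular locus of $\mathcal V_E$ is a proper closed subset that is invariant under conjugation. It therefore does not contain $\Lambda_E$. So a generic $x\in\Lambda_E$ is a smooth point of $\mathcal V_E$, with tangent space $\mathcal T_x$. There are finitely many patterns, so we may also require that $x\notin\mathcal V_{E'}$ whenever $\Lambda_E\not\subseteq\mathcal V_{E'}$.

Suppose now that $SxS^{-1}\in\Lambda_{E'}$, with $\dim\Lambda_{E'}\le\dim\Lambda_E$. Then $x\in\mathcal V_{E'}$. By the choice of $x$, we have $\Lambda_E\subseteq\mathcal V_{E'}$, and hence $\mathcal V_E\subseteq\mathcal V_{E'}$. Irreducibility and the dimension bound give $\mathcal V_E=\mathcal V_{E'}$.

The linear space $S^{-1}\Lambda_{E'}S$ passes through $x$ and lies in $\mathcal V_E$. It is therefore contained in $\mathcal T_x$. For $X=S^{-1}e_me_m'S$, this space contains $(X,0)$, $(0,X)$ and $(XA,XB)$. By (A12), $S^{-1}e_me_m'S$ is diagonal for every $m$. Hence $S$ is monomial. □

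### Appendix A.6. Proofs of Theorem 1 and Corollary 1

Discard the null sets of Proposition 2 and, when Condition 1 holds, of Lemma 3. Also discard the pairs in which some permitted entry is zero, so that $\nu(\theta)=|E_A|+|E_B|$. Lemma 2 gives parts (i) and (ii) of the theorem. The signs in (2) do not affect zero entries, so Lemma 3 gives part (iii).

Corollary 1(i) follows from Proposition 1 and the theorem, applied with $p=e_1,\dots,e_n$.

For Corollary 1(ii), the out-degrees are independent. For large $n$, each is zero with probability $(1-d/n)^{n-1}\ge\frac12n^{-1+\epsilon}$. With probability tending to one, at least two vertices therefore have no outgoing edge. On that event, for each $i$, the set consisting of $i$ and the vertices with a path to $i$ is a proper subset of the assets. No edge enters this set from outside. Its returns thus follow a model (1) of smaller dimension. □

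### Appendix A.7. Proof of Theorem 2

**Step 1: Smoothness of $\varphi$.** We use a random-coefficient representation, which extends the one used for BEKK-ARCH models by Matsui and Pedersen (2022). Let $z_t\sim N(0,I)$ and $\mu_{t,k}\sim N(0,1)$ all be independent, and consider

$$r_t=W^{1/2}z_t+\sum_{k\ge0}\mu_{t,k}B^kAr_{t-1-k}.$$

Iteration gives an orthogonal series indexed by the empty word and the words ending in $A$. The term for $w$ is $wW^{1/2}z_{t-|w|}$ times a product of distinct $\mu$'s.

With $\|\cdot\|_F$ the Frobenius norm,

$$\sum_{|w|=l}\|w\|_F^2=\operatorname{tr}\Phi^l(I)<1$$

for some $l$. The left side stays below one in a complex neighborhood of $(A,B)$, and it is submultiplicative in $l$. The series therefore converges in $L^2$, locally uniformly, and $\theta\mapsto r_t\in L^2$ is real analytic.

Given the past, $r_t$ is centered Gaussian with covariance

$$W+\sum_{k\ge0}B^kAr_{t-1-k}r_{t-1-k}'A'B'^k.$$

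It is thus a stationary solution of (1), and it has the unique stationary law. The map $Y\mapsto E\cos Y$ is continuously differentiable on $L^2$, with derivative of norm at most one. By the choice of $\omega_j$, the map $\varphi$ is continuously differentiable into $\ell^2$.

Geometric mixing gives $E(\hat\varphi_j-\varphi_j(\theta^0))^2\le C\omega_j^2m_j/T$ for every $j$. Summing over $j$,

$$\|\hat\varphi-\varphi(\theta^0)\|_{\ell^2}=O_p(T^{-1/2}).\tag{A13}$$

**Step 2: Selection.** By Theorem 1 and Fubini's theorem, almost every $\theta^0\in\Theta_E$ has the following property. Its finitely many copies are the only normalized models with

$$\varphi(\theta)=\varphi(\theta^0)\quad\text{and}\quad\operatorname{pen}(\theta)\le\operatorname{pen}(\theta^0).$$

Indeed, the penalty orders models first by dimension and then by the number of links. A monomial matrix that preserves the unit diagonal of $\Omega$ is a signed permutation matrix. We may also assume that every link permitted by $E$ is nonzero in $\theta^0$.

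The penalty is integer-valued and lower semicontinuous. By (A13), with probability tending to one, no model with a larger penalty than $\theta^0$ minimizes (5). The models in $\mathcal K$ with a smaller penalty form a compact set on which $\|\varphi(\theta)-\varphi(\theta^0)\|_{\ell^2}$ is bounded away from zero. They are excluded as well. Hence, with probability tending to one,

$$\operatorname{pen}(\hat\theta)=\operatorname{pen}(\theta^0),\qquad \|\varphi(\hat\theta)-\varphi(\theta^0)\|_{\ell^2}\le2\|\hat\varphi-\varphi(\theta^0)\|_{\ell^2}.\tag{A14}$$

By compactness, $\hat\theta$ approaches the set of copies of $\theta^0$. A model close enough to a copy has all the links of that copy. By (A14), $\hat\theta$ has no other links. This proves (i).

**Step 3: Rate.** The set of points of $\Theta_E$ at which the derivative of $\varphi|_{\Theta_E}$ is injective is open. We show that it is dense.

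Suppose that the derivative is noninjective throughout some nonempty open set. Choose a point of that set at which its rank $k$ is largest. Then choose $k$ coordinates of $\varphi$ with independent differentials there. Near this point, their level sets are manifolds of positive dimension, and the derivative of $\varphi$ vanishes along them. Every point of a nonempty open set then shares its value of $\varphi$ with infinitely many points of $\Theta_E$. This contradicts the first statement of Step 2.

If the derivative is injective at $\theta^0$, then

$$|\theta-\theta^0|\le C\|\varphi(\theta)-\varphi(\theta^0)\|_{\ell^2}$$

for $\theta\in\Theta_E$ near $\theta^0$. By (i), with probability tending to one, a copy of $\hat\theta$ lies in this neighborhood. Equations (A13) and (A14) now give (ii). □
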